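# The Ridge Solution to Large Systems of Empirical Linear Equations Is Unimprovable up to the Sharp Factor 1 − 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system of $N$ linear equations in $n\le N$ unknowns is observed with independent normal errors in the matrix and in the right-hand side. The true matrix and the solution have independent normal priors. Serdobolski found the best spectral estimator of the solution, which is a scaled ridge estimator. We compare it with all estimators. If $n$ exceeds an absolute constant, then, whatever $N$ and the variances, no estimator has a quadratic risk below $1-1/n$ times the ridge risk. The factor is sharp: for every $n\ge2$ it is the limit, as $N\to\infty$, of the smallest ratio of the two risks. For bounded $N/n$ we find the leading term of the possible gain and an explicit estimator attaining it. If instead the solution has a fixed length and $N=n+1$, the ratio tends to zero with the noise.

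# 1 Introduction

Suppose a consistent system $A\mathbf x=\mathbf b$ is known only through noisy copies $R$ of $A$ and $\mathbf y$ of $\mathbf b$. Serdobolski [1] averaged the quadratic risk over normal $A$ and $\mathbf x$, with the dimensions fixed, and minimized it over the estimators $\varphi(R^TR)R^T\mathbf y$. He called the minimizer unimprovable. However, all these estimators are linear in $\mathbf y$. An error in the matrix produces noise proportional to $|\mathbf x|$, so the size of the residual carries information on $\mathbf x$ that they do not use.

Wiesel, Eldar and Yeredor [2] studied this kind of likelihood for non-random $\mathbf x$ and derived the maximum likelihood estimator and the Cramér–Rao bound. Krzakala, Mézard and Zdeborová [3] analyzed the Bayes error under matrix uncertainty in the large-system limit. The recent paper [4] on regression with covariate errors obtains minimax rates and uses the best spectral filter as its benchmark at a fixed instance.

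The closest results concern a known noise variance and a solution distributed uniformly on a sphere. Marchand [5] bounded the excess risk of the best linear estimator for an orthogonal design. Dicker [6, Theorem 2] extended the bound to normal designs: the excess risk of ridge is at most $1/n$ times the expected product of the conditional ridge risk and the condition number of the Gram matrix. That expectation is infinite for square systems.

In this paper we find the largest factor by which the estimator of [1] can be improved, for all sufficiently large $n$. The bound contains no condition number and covers square systems and arbitrarily small noise.

# 2 The limit of improvement

We keep the model of [1]. Let $N\ge n$, $R=A+\delta A$ and $\mathbf y=A\mathbf x+\delta\mathbf b$, where the variables

$$A_{ij}\sim \mathbf N(0,a/n),\quad x_j\sim \mathbf N(0,1/n),\quad \delta A_{ij}\sim \mathbf N(0,p/n),\quad \delta b_i\sim \mathbf N(0,q/n)$$

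are independent. The parameters $a>0$ and $p,q\ge0$ are known, and $p+q>0$. Put

$$\theta=\frac a{a+p},\qquad s=\theta p+q,\qquad \rho=\frac{\theta p}{s}\in[0,1].$$

The risk of an estimator is $D(\widehat{\mathbf x})=\mathbf E|\mathbf x-\widehat{\mathbf x}|^2$. The estimator of [1] and its risk are

$$\widehat{\mathbf x}_{opt}=\theta(\theta^2R^TR+sI)^{-1}R^T\mathbf y,\qquad D_{opt}=\mathbf E\,n^{-1}\operatorname{tr}C,\qquad C=s(sI+\theta^2R^TR)^{-1}.$$

Let $D_*$ be the infimum of the risk over all measurable functions of $(R,\mathbf y)$.

**THEOREM 1.** (i) There is an absolute constant $n_0$ such that, for all $n\ge n_0$, $N\ge n$ and $a,p,q$,

$$D_*\ge\Big(1-\frac1n\Big)D_{opt}.\tag{1}$$

(ii) For every $n\ge2$,

$$\lim_{N\to\infty}\ \inf_{a,p,q}\ \frac{D_*}{D_{opt}}=1-\frac1n.$$

**COROLLARY.** For $n\ge n_0$, the infimum of $D_*/D_{opt}$ over all $N\ge n$ and $a,p,q$ equals $1-1/n$.

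The proof for bounded $N/n$ uses an expansion of the Bayes estimator. Put $\ell=N/n-1$, $m_k=n^{-1}\operatorname{tr}C^k$, and

$$\Omega=(1-\rho m_1)^2+\rho(2+\rho\ell)(2m_1-m_2),\qquad \kappa=\frac{\rho(2+\rho\ell)}{\Omega}-\rho(2-\rho).$$

Expanding and using $m_2\le m_1$, we get

$$\Omega\ge1+\rho^2\ell(2m_1-m_2)\ge1.\tag{2}$$

Define the statistics

$$S_1=|\widehat{\mathbf x}_{opt}|^2-1+m_1,\qquad S_2=|\widehat{\mathbf x}_{opt}|^2+s^{-1}|\mathbf y-\theta R\widehat{\mathbf x}_{opt}|^2-N/n,$$

$$\widehat U=\frac\rho\Omega\big[(2+\rho\ell)S_1-(1-\rho m_1)S_2\big],\qquad \widehat{\mathbf x}_1=(I-\widehat UC)\,\widehat{\mathbf x}_{opt}.$$

**THEOREM 2.** Let $n\le N\le Ln$. Then

$$D_{opt}-D_*=\frac2n\,\mathbf E\big[\kappa(m_2-m_3)\big]+O(n^{-3/2})D_{opt},\qquad D(\widehat{\mathbf x}_1)-D_*=O(n^{-2})D_{opt},$$

where the constants depend only on $L$.

The last theorem shows that the law of $|\mathbf x|$ matters in (1). Replacing the prior of $\mathbf x$ by the uniform distribution on the unit sphere does not change the risk of any estimator linear in $\mathbf y$, so it does not change $D_{opt}$.

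**THEOREM 3.** Let $\mathbf x$ be uniform on the unit sphere, and fix $a$, $n\ge2$ and $N=n+1$. As $p,q\to0$, we have $D_*=O(s)$, while $D_{opt}\ge \mathrm{const}\cdot s\log(1/s)$ with a positive constant.

# 3 Discussion

Theorem 1 says that nonlinear estimation can save at most the average risk of one unknown. The extremal example shows which one. Take $q=0$, $p/a=\sqrt N/n$ and $N$ large. The residual then measures $|\mathbf x|$ far more accurately than least squares measures any coordinate. Rescaling the least squares solution to the measured length removes its radial error and leaves the other $n-1$ components.

One cannot prove (1) simply by disclosing $|\mathbf x|$ to the observer, because Theorem 3 shows that knowing the length can be worth an unbounded factor. Nor does an asymptotic expansion suffice, because the bound is approached as $N\to\infty$ with $n$ fixed. We therefore use Theorem 2 for bounded $N/n$ and two finite-sample inequalities for large $N/n$.

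We have not computed $n_0$, and we do not prove (1) for $2\le n<n_0$. For every $n\ge3$, Lemma 1 below gives the explicit but weaker bound

$$D_*\ge\big(1-2\rho^2(N+n+2)/n^2\big)D_{opt}.$$

## Preliminaries

Given $R$, the matrix $A-\theta R$ has independent $\mathbf N(0,\theta p/n)$ entries. So, given $(R,\mathbf x)$, the vector $\mathbf y$ is normal with mean $\theta R\mathbf x$ and covariance $n^{-1}(\theta p|\mathbf x|^2+q)I$. Put $g=\sqrt n\,\mathbf x$, $r=|g|$, $Y=\sqrt{n/s}\,\mathbf y$ and $H=\theta R/\sqrt s$. The model becomes

$$Y=Hg+\sqrt V z,\qquad V=1+\rho(r^2/n-1),\qquad H=G/\sqrt t,\qquad t=\frac{ns}{\theta a},$$

where $g$, $z$ and the $N\times n$ matrix $G$ have independent standard normal entries.

Let $J=H^TH$ have eigenvalues $\lambda_i$. Then $C=(I+J)^{-1}$ has eigenvalues $c_i=1/(1+\lambda_i)$. Write $T_k=\operatorname{tr}C^k$ and

$$\hat g=CH^TY=\sqrt n\,\widehat{\mathbf x}_{opt},\qquad e=g-\hat g=C(g-\sqrt VH^Tz).$$

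Let $\mathbf E_H$ denote expectation given $H$, and let $\langle\cdot\rangle$ denote expectation given $(H,Y)$. Since $\mathbf EV=1$, we have $\mathbf E_H\,ee^T=C$. The Bayes estimator of $g$ is $\hat g+\langle e\rangle$, so

$$nD_{opt}=\mathbf ET_1,\qquad n(D_{opt}-D_*)=\mathbf E\Delta,\qquad \Delta=\mathbf E_H|\langle e\rangle|^2.\tag{3}$$

Thus (1) is the inequality $\mathbf E\Delta\le\mathbf ET_1/n$.

The posterior density of $g$ is $\pi\propto V^{-N/2}\exp(-r^2/2-|Y-Hg|^2/2V)$. Differentiating in $g$ with $Y$ fixed gives

$$-\nabla(V\pi)/\pi=C^{-1}e+Ug,\qquad U=\frac\rho n\,\big(r^2-n-2-|z|^2+N\big).$$

We integrate by parts, as in the proof of the van Trees inequality [7]. For the scalar functions $f(g,Y)$ used below,

$$\langle f\,(C^{-1}e+Ug)\rangle=\langle V\nabla f\rangle.\tag{4}$$

When $\rho=1$ the point $g=0$ contributes nothing, since $\pi$ vanishes there to infinite order for $Y\ne0$. Taking $f=1$ gives

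$$\langle e\rangle=-C\langle Ug\rangle.\tag{5}$$

## Proof of Theorem 2

Fix $H$ and rotate both spaces so that it is diagonal. In this proof $O(\varepsilon)$ denotes a variable whose $L^k$ norm given $H$ is at most $\mathrm{const}(k,L)\,\varepsilon$ for each $k$. Conditional expectations preserve such bounds. Put

$$\xi_1=r^2/n-1,\qquad \xi_2=(|z|^2-N)/n,$$

so that $U=\rho(\xi_1-\xi_2)+O(1/n)$. Set $c_i=1$ for $i>n$, and let

$$\eta_i=\sqrt{c_i}\,Y_i=\sqrt{1-c_i}\,g_i+\sqrt{c_iV}\,z_i\qquad(i\le N),$$

with the first term absent for $i>n$. Then $\hat g_i=\sqrt{1-c_i}\,\eta_i$ and

$$S_1=n^{-1}\sum_{i\le n}(1-c_i)(\eta_i^2-1),\qquad S_2=n^{-1}\sum_{i\le N}(\eta_i^2-1).$$

By moment bounds for sums of independent variables, each of $\xi_1$, $\xi_2$, $U$, $\sqrt V-1$, $S_1$, $S_2$ is $O(n^{-1/2})$. Also, with errors $O(n^{-1/2})$, the quantities $\hat g^TCg/n$, $e^TCg/n$ and $e^Tg/n$ equal $m_1-m_2$, $m_2$ and $m_1$ respectively.

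**The posterior mean of $U$.** Put $u=\langle U\rangle$ and $v=\langle\xi_1\rangle$. The $i$th component of (4) reads

$$\langle fe_i\rangle=c_i\langle V\partial_if-fUg_i\rangle.\tag{6}$$

Apply it with $f=\hat g_i$, $f=e_i$ and $f=e_i/c_i$, and sum over $i$. With errors $O(1/n)$,

$$\frac{\langle\hat g^Te\rangle}n=-(m_1-m_2)u,\qquad \frac{\langle|e|^2\rangle}n=m_1(1+\rho v)-m_2u,\qquad \frac{\langle e^TC^{-1}e\rangle}n=1+\rho v-m_1u.$$

Substitute these into the posterior means of the two identities

$$r^2=|\hat g|^2+2\hat g^Te+|e|^2,\qquad r^2+V|z|^2=N+nS_2+e^TC^{-1}e.$$

In the second one use

$$V|z|^2/n=1+\ell+\xi_2+\rho(1+\ell)\xi_1+O(1/n),\qquad \rho\langle\xi_2\rangle=\rho v-u+O(1/n).$$

We obtain

$$(1-\rho m_1)v+(2m_1-m_2)u=S_1+O(1/n),$$

$$\rho(2+\rho\ell)v-(1-\rho m_1)u=\rho S_2+O(1/n).$$

Eliminating $v$ and using $\Omega\ge1$ gives $u=\widehat U+O(1/n)$.

**The Bayes estimator.** Direct differentiation gives

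$$V\partial_iU=\frac{2\rho}n\Big(Vg_i+\sqrt{\lambda_iV}\,z_i+\frac\rho n|z|^2g_i\Big).$$

Since $c_i\sqrt{\lambda_i}\le1$, formula (6) with $f=U$ shows that $\langle Ue_i\rangle=O(1/n)$. By (5) and $g_i=\hat g_i+e_i$,

$$\langle e_i\rangle=-c_i\big(\widehat U\hat g_i+O(1/n)\big).\tag{7}$$

Hence $\mathbf E_H|\langle e\rangle+\widehat UC\hat g|^2=O(n^{-2})T_2$. As $T_2\le T_1$, this proves the assertion about $\widehat{\mathbf x}_1$.

**The gain.** Replacing $(g_i,z_i)$ by an independent copy changes $\widehat U$ by $O(1/n)$. Also, $\hat g_i$ differs by $O(n^{-1/2})$ from $(1-c_i)g_i+\sqrt{c_i(1-c_i)}\,z_i$, which has variance $1-c_i$. Therefore

$$\mathbf E_H\widehat U^2\hat g_i^2=(1-c_i)\mathbf E_H\widehat U^2+O(n^{-3/2}).$$

Since $\widehat U=\langle U\rangle+O(1/n)$ and $\widehat U$ is observable,

$$\mathbf E_H\widehat U^2=\rho\,\mathbf E_H\widehat U(\xi_1-\xi_2)+O(n^{-3/2}).$$

For each $i\le N$ we have $n\,\mathbf E_H\,\eta_i^2(\xi_1-\xi_2)=2(1-(2-\rho)c_i)$. So the main term is

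$$\frac{2\rho^2}{n\Omega}\Big\{(2+\rho\ell)\big[1-m_1-(2-\rho)(m_1-m_2)\big]-(1-\rho m_1)\big[1-(2-\rho)m_1-(1-\rho)\ell\big]\Big\},$$

which simplifies to $2\kappa/n$. Now (7) gives, uniformly in $H$,

$$\Delta=\frac{2\kappa}n(T_2-T_3)+O(n^{-3/2})T_2.\tag{8}$$

Together with (3), this proves Theorem 2. ∎

## Proof of Theorem 1

Let $\mathbf E'$ denote expectation when $r^2\sim\chi^2_{n+2}$ and $z$ keeps its law. Then $\mathbf E[r^2f(r,z)]=n\mathbf E'f$ and $\mathbf E'r^{-2}=1/n$. For $n\ge3$ we also have $\mathbf E'r^{-4}=1/(n(n-2))$.

**LEMMA 1.** For $n\ge3$ and $0\le\vartheta\le1$, we have $\Delta\le(1-\vartheta)^2\mathcal A+\vartheta^2\mathcal B$, where

$$\mathcal A=\frac{2\rho^2(N+n+2)}{n^2}T_2,\qquad \mathcal B=\Big[1+\frac{2(n-1)^2(1-\rho)^2}{n-2}\Big]\frac{T_2}{n^2}+\frac{T_2\operatorname{tr}J+2(T_1-T_2)}{n(n+2)}.$$

*Proof.* Apply the $j$th component of (4) to $f=g_ig_j/r^2$ and sum over $j$. Since $\sum_j\partial_j(g_ig_j/r^2)=(n-1)g_i/r^2$, this gives $\langle Ug\rangle=\langle(P+Q)g\rangle$, where

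$$P=(n-1)V/r^2-1,\qquad Q=\sqrt V\,z^THg/r^2.$$

By (5) and Jensen's inequality,

$$\Delta\le\mathbf E_H\,|Cg|^2\big((1-\vartheta)U+\vartheta P+\vartheta Q\big)^2.$$

The cross terms containing $Q$ are odd in $z$ and vanish. Averaging over the direction of $g$ bounds $\Delta$ by

$$T_2\,\mathbf E'\big((1-\vartheta)U+\vartheta P\big)^2+\vartheta^2\,\frac{T_2\operatorname{tr}J+2\operatorname{tr}C^2J}{n(n+2)},$$

and $\operatorname{tr}C^2J=T_1-T_2$. Under $\mathbf E'$, the variable $U$ has mean zero and variance $2\rho^2(N+n+2)/n^2$. The variable $P$ has mean $-1/n$ and variance $2(n-1)^2(1-\rho)^2/(n^2(n-2))$. Finally, $\mathbf E'UP\le0$, because $U$ is nondecreasing in $r$ and $P$ is nonincreasing. ∎

The next lemma follows the plan of Dicker [6], who reduces to Marchand's orthogonal case by Stam's inequality. Here the reduction is made by appending equations, which allows the noise to depend on $g$. The negative correction term is essential for (1).

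**LEMMA 2.** Let $n\ge2$ and $c_0=\min_ic_i$. There are constants $\beta_n\ge0$ with $\liminf\beta_n\ge2$ such that

$$\Delta\le\frac{T_2}{nc_0}\big[1-\beta_n\rho(2-\rho)c_0(1-c_0)\big].$$

*Proof.* Let $\lambda=\max\lambda_i$ and $H_1=(\lambda I-J)^{1/2}$. Append $n$ equations $Y_1=H_1g+\sqrt Vz_1$, with a new standard normal vector $z_1$. The enlarged system has Gram matrix $\lambda I$, and its ridge error is

$$\tilde e=c_0\big(g-\sqrt VH^Tz-\sqrt VH_1z_1\big).$$

Since $z_1$ is independent of $(g,z)$, we have $\langle e\rangle=c_0^{-1}C\langle\tilde m\rangle$, where $\tilde m=\mathbf E_H[\tilde e\mid Y,Y_1]$.

After a rotation of the equations, the enlarged data consist of $W=\sqrt\lambda\,g+\sqrt V\zeta$, with $\zeta$ standard normal, and $N$ coordinates of pure noise. The posterior depends on $g$ only through $r$ and $g^TW$. Hence $\tilde m$ is a multiple of $W$, and its law is rotation invariant. The enlarged ridge estimate is also a multiple of $W$. If $g_\perp$ is the component of $g$ orthogonal to $W$, it follows that

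$$\Delta\le\frac{T_2}{nc_0^2}\,\mathbf E_H|\tilde m|^2\le\frac{T_2}{nc_0^2}\big(nc_0-\mathbf E_H|g_\perp|^2\big).\tag{9}$$

Given $g$, put $\mu=\lambda r^2/V$. Then $|g_\perp|^2/r^2$ is distributed as $\chi^2_{n-1}/(\chi^2_{n-1}+\chi^2_{1+2M})$, with independent chi-squares and $M$ Poisson with mean $\mu/2$. Its mean is

$$\Psi(1/\mu):=\mathbf E\,\frac{n-1}{n+2M}.$$

Let $\Theta(\mu)=\mu\Psi(1/\mu)$. For $n=2$ we have $\Theta=1-\exp(-\mu/2)$, which is concave. For $n\ge3$ we have $\Theta=(n-1)\mathbf E[2M/(n-2+2M)]$. Differentiating this Poisson expectation twice and applying Jensen's inequality gives

$$\Theta''=-\mathbf E\,\frac{2(n-1)(n-2)}{(n-2+2M)(n+2M)(n+2+2M)}\le-\frac{2(n-1)(n-2)}{(n+\mu)^3}.$$

Since $\Psi''(v)=v^{-3}\Theta''(1/v)$, in both cases

$$\Psi''(v)\le-2(n-1)(n-2)(1+nv)^{-3}.\tag{10}$$

Put $h=1-\rho$ and $\tau=n/r^2-1$. Then $\mathbf E'\tau=0$ and

$$\mathbf E_H|g_\perp|^2=n\,\mathbf E'\,\Psi\Big(\frac{1+h\tau}{n\lambda}\Big).$$

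Define

$$B(\tau)=\frac{(n-1)(n-2)}{n}\,\frac{\tau^2}{(1+\tau_+)^3},\qquad \beta_n=\mathbf E'B(\tau).$$

As $\sqrt n\,\tau$ converges in law to $\mathbf N(0,2)$, Fatou's lemma gives $\liminf\beta_n\ge2$.

We have $1+(1+h\tau)/\lambda\le(1+1/\lambda)(1+\tau_+)$ and $\lambda/(1+\lambda)^3=c_0^2(1-c_0)$. So (10) shows that

$$n\Psi\Big(\frac{1+h\tau}{n\lambda}\Big)+h^2c_0^2(1-c_0)B(\tau)$$

is concave in $h\in[0,1]$. Its derivative at $h=0$ is a constant multiple of $\tau$ and has mean zero. Its expectation is therefore nonincreasing in $h$.

At $h=1$ the model is jointly normal and $\tilde e\sim\mathbf N(0,c_0I)$ is independent of $W$, so $\mathbf E_H|g_\perp|^2=(n-1)c_0$. For general $h$ we conclude that

$$\mathbf E_H|g_\perp|^2\ge(n-1)c_0+\beta_n(1-h^2)c_0^2(1-c_0).$$

Insert this in (9), noting that $1-h^2=\rho(2-\rho)$. ∎

**Wishart estimates.** Put $\gamma=n/N$ and $c=t/(t+N)$. Let $1+d_i$ be the eigenvalues of $G^TG/N$. Then

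$$c_i=\frac c{1+(1-c)d_i},\qquad \lambda_i=\frac{1-c}c(1+d_i),\qquad \mathbf E\sum_id_i=0.$$

By Jensen's inequality, $\mathbf ET_1\ge nc$.

We use two standard facts about the extreme singular values of $G$.

- We have $\mathbf E\sigma_{max}\le\sqrt N+\sqrt n$, $\mathbf E\sigma_{min}\ge\sqrt N-\sqrt n$, and both are 1-Lipschitz functions of $G$, so they obey Gaussian concentration [8, Theorem II.13]. Hence every $L^k$ norm of $\max|d_i|$ is $O(\sqrt\gamma)$, and $d_+=\max d_i$ satisfies $\mathbf Ed_+\le2\sqrt\gamma+O(\gamma)$.
- For $N-n\ge4$ and $v\ge1$, the probability that $\sigma_{min}^{-1}\ge3v\sqrt N/(N-n+1)$ is at most $v^{-(N-n+1)}$ [9, Proposition 10.4]. Hence $\Lambda=\max(1,N/\sigma_{min}^2)$ has bounded moments of any fixed order when $N\ge3n/2$ and $N$ is large.

Note that $c_i\le c\Lambda$. Expand in the $d_i$ to first order and bound the remainders by Hölder's inequality. For $N\ge3n/2$ and $N$ large, uniformly in $c$,

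$$\mathbf ET_2=nc^2(1+O(\gamma)),\qquad \mathbf E(T_1-T_2)=nc(1-c)(1+O(\gamma)),$$

$$\mathbf E(T_2\operatorname{tr}J)=n^2c(1-c)(1+O(\gamma)).\tag{11}$$

In the same way, the identities

$$\frac{T_2}{c_0}-T_1=c(1-c)\sum_i\frac{d_+-d_i}{(1+(1-c)d_i)^2},\qquad 1-c_0=\frac{(1-c)(1+d_+)}{1+(1-c)d_+}$$

and Lemma 2 give

$$\mathbf E\Delta-\frac{\mathbf ET_1}n\le c(1-c)\Big[2\sqrt\gamma+O(\gamma)-\beta_n\rho(2-\rho)c\,\big(1-O(\sqrt\gamma)\big)\Big].\tag{12}$$

The constants in (11) and (12) are absolute.

**Part (i) for large $N/n$.** We show that (1) holds when $n$ and $N/n$ exceed absolute constants. If $\rho=0$, then $\Delta=0$ by (5), so let $\rho>0$. By (11),

$$\frac{\mathbf E\mathcal A}c=\frac{2\rho^2c}\gamma(1+O(\gamma)),\qquad \frac{\mathbf E\mathcal B}c=1+c\big(2(1-\rho)^2-1+O(1/n)\big)+O(\gamma).$$

The best non-random $\vartheta$ in Lemma 1 gives $\mathbf E\Delta\le(1/\mathbf E\mathcal A+1/\mathbf E\mathcal B)^{-1}$. Since $1/v\ge2-v$ for $v>0$, we get $\mathbf E\Delta\le c\le\mathbf ET_1/n$ as soon as

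$$\frac\gamma{2\rho^2c}(1-O(\gamma))-c\big(2(1-\rho)^2-1+O(1/n)\big)-O(\gamma)\ge0.\tag{13}$$

There are three cases.

1. Let $\rho\ge0.3$. Then $2(1-\rho)^2-1\le-0.02$, and the left side of (13) is at least
$$\gamma/(3c)+0.01c-O(\gamma)\ge0.1\sqrt\gamma-O(\gamma)>0.$$

2. Let $\rho c\le\frac23\sqrt\gamma$. Then $\gamma/(2\rho^2c)$ is at least $9c/8$ and at least $\gamma/(2c)$. Combining these two bounds with weights $0.92$ and $0.06$, we find that the left side of (13) is at least
$$0.03c+0.03\gamma/c-O(\gamma)\ge0.06\sqrt\gamma-O(\gamma)>0.$$

3. Let $\rho<0.3$ and $\rho c>\frac23\sqrt\gamma$. For large $n$,
$$\beta_n\rho(2-\rho)c\ge1.7\cdot\tfrac23\,\beta_n\sqrt\gamma\ge2.2\sqrt\gamma,$$
so the bracket in (12) is negative.

Thus there is an absolute constant $L\ge2$ such that (1) holds for $N\ge Ln$ and all large $n$.

**Part (i) for $N\le Ln$.** Put $F=2\kappa(m_2-m_3)/m_1$. By (8),

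$$\Delta=n^{-1}T_1\big(F+O(n^{-1/2})\big).\tag{14}$$

Let $w=1+\ell$ and $u=m_2/m_1\in(0,1)$. By (2),

$$\kappa\le\frac{\rho^2w}{\Omega}\le\frac{w}{1+\ell m_1(2-u)}.$$

The Cauchy–Schwarz inequality gives $m_3\ge m_2^2/m_1$. Therefore

$$F\le\frac{2wu(1-u)}{1+\ell m_1(2-u)}\le\frac w2.\tag{15}$$

If $w\le3/2$, then $F\le3/4$, and (14) proves (1) for large $n$.

Let $3/2\le w\le L$. The ratio $\sum(v+\lambda_i)^{-2}/\big(\sum(v+\lambda_i)^{-1}\big)^2$ is nonincreasing in $v\ge0$, as one sees by differentiating and using Cauchy–Schwarz. Comparing $v=1$ with $v=0$ gives

$$m_1\ge\frac u\chi,\qquad \chi=\frac{n\sum(1+d_i)^{-2}}{\big(\sum(1+d_i)^{-1}\big)^2}.$$

The variable $\chi$ does not depend on $t$ or $\rho$. The first two inverse moments of the Marchenko–Pastur law [10] are $(1-\gamma)^{-1}$ and $(1-\gamma)^{-3}$, and $\min(1+d_i)$ is bounded away from zero with probability tending to one. Hence $\chi-w/\ell\to0$ in probability, uniformly in $w\in[3/2,L]$.

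If $m_1$ is replaced by $u\ell/w$ in the fraction in (15), its denominator minus its numerator becomes

$$1-2w'u+(w+w')u^2,\qquad w'=2-1/w.$$

This quadratic is positive for all $u$, because $w'(w'-1)<2(1-1/w)<w$. By compactness there is $\varepsilon=\varepsilon(L)>0$ such that $F\le1-\varepsilon$ whenever $|\chi-w/\ell|\le\varepsilon$.

On the complementary event we use $F\le L/2$ and $T_1\le nc\Lambda$. That event has probability tending to zero and $\mathbf E\Lambda^2$ is bounded, so its contribution to $\mathbf E(FT_1)$ is $o(nc)$. Thus

$$\mathbf E(FT_1)\le(1-\varepsilon+o(1))\,\mathbf ET_1$$

uniformly in all parameters. By (14), inequality (1) holds for large $n$. This completes part (i).

**Part (ii).** Fix $n\ge2$. By (12) and $c\le\mathbf ET_1/n$,

$$\inf_{a,p,q}D_*/D_{opt}\ge1-\frac{1+O(\sqrt\gamma)}n.$$

For the opposite inequality take $q=0$ and $p/a=\sqrt N/n$, so that $V=r^2/n$ and $t=\sqrt N$. With $\omega=g/r$, the least squares solution is

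$$\bar g=J^{-1}H^TY=r(\omega+\nu),\qquad \nu=n^{-1/2}J^{-1}H^Tz.$$

The vector $\nu$ is rotation invariant and independent of $g$. It satisfies $\mathbf E|\nu|^2=t/(N-n-1)$ and $\mathbf E|\nu|^4=O(1/N)$. The statistic

$$\hat r^2=\frac{n|Y-H\bar g|^2}{N-n}$$

equals $r^2\chi^2_{N-n}/(N-n)$, with the chi-square independent of $g$.

Estimate $g$ by $\hat r\bar g/|\bar g|$. Let $\nu_\perp$ be the component of $\nu$ orthogonal to $\omega$. For all $\nu\ne-\omega$,

$$\frac{\omega+\nu}{|\omega+\nu|}-\omega=\nu_\perp+O(|\nu|^2).$$

So the estimation error is $r\nu_\perp$ plus a term with $L^2$ norm $O(N^{-1/2})$. Its mean square is $(n-1)N^{-1/2}(1+o(1))$. On the other hand, $\mathbf ET_1\ge nc=nN^{-1/2}(1+o(1))$. This proves part (ii), and the Corollary follows. ∎

## Proof of Theorem 3

Now $r^2=n$ and $V=1$, and $t$ is of order $s$. Let $\tilde g$ minimize $|Y-Hv|$ over $|v|^2=n$, and put $f=\tilde g-g$. Then $|Hf|\le2|z|$, that is, $|Gf|\le\varepsilon:=2\sqrt t\,|z|$.

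Let $\sigma_1\le\sigma_2$ be the two smallest singular values of $G$. Write $f=(f_1,f')$ and $g=(g_1,g')$ in the right singular basis, with the first coordinate corresponding to $\sigma_1$. Since $|\tilde g|=|g|$, we have

$$|f_1|\le\varepsilon/\sigma_1,\qquad |f'|\le\varepsilon/\sigma_2,\qquad |f_1|\,|f_1+2g_1|\le2\sqrt n\,|f'|.$$

If $|f_1+2g_1|\ge|g_1|$, these bounds give

$$f_1^2\le(\varepsilon/\sigma_1)^{3/2}\big(2\sqrt n\,\varepsilon/(\sigma_2|g_1|)\big)^{1/2}.$$

Otherwise $|g_1|<|f_1|<3|g_1|$, and so

$$f_1^2\le9g_1^2\,\mathbf 1\{\sigma_1<\varepsilon/|g_1|\}.$$

The variables $\varepsilon$, $g_1$ and $(\sigma_1,\sigma_2)$ are independent, and $\mathbf E|g_1|^{-1/2}<\infty$. For $N=n+1$ the joint density of the singular values is proportional to

$$\prod_i\sigma_i\exp(-\sigma_i^2/2)\prod_{i<j}|\sigma_i^2-\sigma_j^2|.$$

The density of $(\sigma_1,\sigma_2)$ is therefore at most a constant times $\sigma_1\sigma_2^3\exp(-\sigma_2^2/2)$. Hence $\mathbf E\sigma_2^{-2}$ and $\mathbf E\sigma_1^{-3/2}\sigma_2^{-1/2}$ are finite, and $\mathbf P(\sigma_1<v)=O(v^2)$. It follows that $\mathbf E|f|^2=O(\mathbf E\varepsilon^2)=O(t)$.

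The same formula shows that the density of $\sigma_1$ is at least a positive multiple of $\sigma_1$ on $(0,1)$. So

$$nD_{opt}\ge\mathbf E\frac t{t+\sigma_1^2}\ge\mathrm{const}\cdot t\log(1/t).$$

This proves Theorem 3. ∎
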